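# Dormant Independence Under Arbitrary Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A dormant independence is a conditional independence that holds after an intervention. Shpitser and Pearl showed how to decide whether a causal diagram entails one between two given sets of variables, in a distribution that observational data identify. We extend their theorem to any family of experiments, and to any restrictions on which variables may be intervened on, conditioned on, or left alone. Our criterion is complete, and it takes polynomial time when the experiments are closed under union. This hypothesis is sharp: for every fixed pattern of experiments that is not closed under union, the problem is NP-complete. We then turn to the fact that an identifiable dormant independence may be vacuous. We characterize when two sets are separated in a way that data can refute, extending results known for two single variables and observational data. This question can be decided in polynomial time for every family of experiments, and its answer can be positive even when no single identifiable distribution separates the two sets.

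## Introduction

A causal diagram with hidden variables restricts the data in more ways than d-separation reveals. Many of the further restrictions, known as Verma constraints [Verma & Pearl, 1990], are conditional independencies in interventional distributions that can be computed from the data. Such independencies are called *dormant*. The main theorem of [Shpitser & Pearl, 2008], their Theorem 11, takes two sets $X,Y$ and decides in polynomial time whether there are sets $Z,W$ such that $P(X,Y\mid Z,do(W))$ is identifiable and the diagram makes $X$ and $Y$ independent in it. If so, $X$ and $Y$ are called d\*-separable.

That theorem has three limitations. It uses observational data only. It allows no control over $Z$ and $W$, although some variables may have to be conditioned on and others may admit no meaningful intervention. Finally, the independence it finds may be one that no data could contradict.

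Later work addresses parts of each. Identification from experiments is solved when the query is given [Bareinboim & Pearl, 2012], [Lee, Correa, & Bareinboim, 2019], [Kivva et al., 2022], [Kivva, Etesami, & Kiyavash, 2023], but here there are exponentially many queries to choose from. Restricted separators can be found and listed when there are no interventions [van der Zander, Liśkiewicz, & Textor, 2019]. The nested Markov model [Richardson et al., 2023] captures all equality constraints on a discrete observational distribution [Evans, 2018]. Which pairs of single variables are separated by such a constraint was determined in [Shpitser, Richardson, & Robins, 2009] and [Shpitser, Evans, & Richardson, 2018]. Evans [2021] showed that the remaining pairs, called densely connected, are exactly those that can be made equal while staying independent of all other variables.

We address all three limitations. Our main result, Theorem 3, is a complete criterion for d\*-separation of sets under arbitrary experiments and arbitrary restrictions on the role of each variable. It takes polynomial time when the experiments are closed under union. The theorem of Shpitser and Pearl is the case of observational data and no restrictions. Theorem 4 shows that closure under union is exactly the boundary between polynomial time and NP-completeness. Theorem 6 decides in polynomial time, for any experiments, whether two sets can be dependent while unrelated to everything else. This extends the criterion of Evans from pairs to sets and from one distribution to many. Throughout, distributions are discrete and positive, and each experiment records all observable variables.

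The next section gives three examples. After the preliminaries, we analyze a given pair $Z,W$, develop the search for such a pair, and determine when the search is hard. We then treat testability. The longer proofs are in the Appendix.

## Experiments as a Source of Dormant Independencies

**Example 1.** Take $x\to c\to a\to y$ and $b\to a$, with arcs $c\leftrightarrow y$ and $a\leftrightarrow b\leftrightarrow y$. From observational data, $x$ and $y$ are not d\*-separable. In an experiment on $b$ they still cannot be separated by conditioning. However, that experiment identifies $P(x,y\mid do(a,b))$, in which they are independent, although $a$ was never manipulated.

**Example 2** [Evans, 2021]. Take $a\to x$ and $b\to y$, with arcs $y\leftrightarrow a\leftrightarrow b\leftrightarrow x$. Then $P(x,y\mid do(a,b))=P(x\mid a)P(y\mid b)$, so $x$ and $y$ are d\*-separable. But this formula is a product whatever the data are. In fact the diagram allows $x$ and $y$ to be equal, and independent of $a$ and $b$.

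**Example 3.** Let $a,c$ be parents of $y_1$, let $b,d$ be parents of $y_2$, and place a bidirected arc alongside each of these four edges. Add $x\to c$, $x\to d$ and $a\leftrightarrow b$. Suppose we have observational data and the experiments $do(b,c)$ and $do(a,d)$. In the first experiment $y_1$ is independent of $(x,y_2)$, and in the second $y_2$ is independent of $(x,y_1)$. So if $(x,y_1,y_2)$ has one and the same distribution throughout both, then $x$ is independent of $(y_1,y_2)$. Yet we will see that no single identifiable distribution separates $x$ from $\{y_1,y_2\}$.

## Preliminaries

A causal diagram $G$ on a set $V$ of $n$ variables has directed edges, which form no cycle, and bidirected arcs. We write $G_B$ for the subgraph induced by $B$, $Pa$ for parents, and $An$ for ancestors, with $B\subseteq An(B)$. A nonempty set is *connected* if any two of its members are joined by a bidirected path inside it. The *C-components* of $B$ are its maximal connected subsets. A *sink* of $B$ is a member with no child in $B$. The *scope* of $B$ is $sc(B)=B\cup Pa(B)$.

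A *model* of $G$ has independent hidden variables, one for each bidirected arc. Each $v\in V$ has a finite domain and a mechanism $P(v\mid Pa(v),u_v)$, where $u_v$ collects the hidden variables at $v$. We require $P(V)>0$. Following [Tian & Pearl, 2002], put
$$Q[B]=P(B\mid do(V\setminus B))=E\prod_{v\in B}P(v\mid Pa(v),u_v),$$
where the expectation is over the hidden variables. Then $Q[B]\ge P(V)>0$, and two rules follow directly.

- **(Q1)** $Q[B]$ is the product of $Q[K]$ over the C-components $K$ of $B$, and depends only on $sc(B)$.
- **(Q2)** If $v$ is a sink of $B$, then $\sum_v Q[B]=Q[B\setminus v]$.

The data are the distributions $Q[A]$ for $A$ in a nonempty family $\mathcal A$ of $r$ subsets of $V$. Thus $A$ is the set of variables that an experiment does not manipulate, and $A=V$ gives observational data. We call the experiments *combinable* if their targets $V\setminus A$ are closed under union, that is, if $\mathcal A$ is closed under intersection. This covers observational data alone, any nested sequence of experiments, and all experiments on a given set of manipulable variables.

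Fix disjoint nonempty sets $X,Y$. Put $S=X\cup Y$ and $k=|S|$. Each $v\notin S$ has a nonempty list of *roles* $L(v)\subseteq\{\mathsf{do},\mathsf{see},\mathsf{skip}\}$. Roles are *unrestricted* if every list is full.

**Definition 1 (witness)** *A pair $(Z,W)$ of disjoint subsets of $V\setminus S$ is*

- *permitted if $L(v)$ contains $\mathsf{do}$ for $v\in W$, $\mathsf{see}$ for $v\in Z$, and $\mathsf{skip}$ for every other $v\notin S$;*
- *identifiable if any two models that agree on the data agree on $P(S\mid Z,do(W))$;*
- *separating if $Z$ d-separates $X$ from $Y$ in $G_{V\setminus W}$.*

*A witness is a pair with all three properties. If one exists, $X$ and $Y$ are d\*-separable.*

Since d-separation is sound and complete [Meek, 1995], a pair is separating exactly when $X$ and $Y$ are independent given $Z$ under $do(W)$ in every model.

Our basic graphical tool is the following.

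**Definition 2 (hull)** *A set $F\supseteq B$ is anchored at $B$ if each $v\in F\setminus B$ has a child in its own C-component of $F$. For $B\subseteq A$, the hull $h_A(B)$ is the largest subset of $A$ anchored at $B$. A set $A$ identifies a connected set $K$ if $K\subseteq A$ and $h_A(K)=K$.*

For connected $B$, the hull is the maximum ancestral confounded set (MACS) of [Shpitser & Pearl, 2008], computed in $G_A$. It is called the hedge hull in [Akbari, Etesami, & Kiyavash, 2022].

**Lemma 1**

*(a) The hull exists. It is obtained from $A$ by repeatedly deleting a vertex outside $B$ that is a sink of its current C-component.*

*(b) $h_A(B)$ is monotone in $A$ and in $B$.*

*(c) If $B$ is connected, then $h_A(B)$ is connected, and each of its members has a directed path to $B$ inside it.*

*(d) $A$ identifies every C-component of $h_A(B)$.*

*Proof:* A vertex with a child in its own C-component keeps this property in any larger set. So the deletions never touch a subset of $A$ anchored at $B$, and they end at an anchored set. This gives (a). If $A\subseteq A'$ and $B\subseteq B'\subseteq A'$, then $h_A(B)\cup B'$ is anchored at $B'$, which gives (b).

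Each C-component of the hull has a sink, and this sink lies in $B$. If $B$ is connected there is thus only one C-component, and following children leads to $B$. This gives (c). Finally, let $K$ be a C-component of $T=h_A(B)$. Then $T\cup h_A(K)$ is anchored at $B$, so $h_A(K)\subseteq T$. As $h_A(K)$ is connected, it equals $K$. □

We rely on two published results.

**Theorem 1** [Richardson, 2003] *Let $B_1,B_2,Z$ be disjoint sets in a causal diagram, and let $D=An(B_1\cup B_2\cup Z)$. Then $B_1$ and $B_2$ are d-connected given $Z$ if and only if some sequence in $D\setminus Z$ leads from $B_1$ to $B_2$, with consecutive members joined by a path in $D$ whose inner vertices are all colliders.*

Two vertices are joined by such a path exactly when both lie in the scope of one C-component of $D$.

**Theorem 2** [Kivva et al., 2022], [Kivva, Etesami, & Kiyavash, 2023]

*(a) The data determine $P(B\mid do(W))$ if and only if each C-component $K$ of $An(B)_{G_{V\setminus W}}$ lies in some $A\in\mathcal A$ that contains no connected set $F\supsetneq K$ with $F=An(K)_{G_F}$.*

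*(b) Let $Z'$ consist of those $z\in Z$ that are d-separated from $S$ given $Z\setminus z$ in $G_{V\setminus W}$, once the directed edges out of $z$ are removed. The data determine $P(S\mid Z,do(W))$ if and only if they determine $P(S,Z\setminus Z'\mid do(W\cup Z'))$.*

For observational data these statements go back to [Shpitser & Pearl, 2006a; 2006b] and [Huang & Valtorta, 2006]. A set $F$ as in (a) is anchored at $K$. By Lemma 1(c), the condition in (a) therefore says exactly that $A$ identifies $K$.

## D\*-separation by a Given Pair

We first express separation and identifiability in common terms.

**Definition 3 (active component)** *The ancestral set of a pair $(Z,W)$ is $D=An(S\cup Z)_{G_{V\setminus W}}$. The members of $D\setminus Z$ are free. Two free vertices are linked if they lie in the scope of one C-component of $D$. Let $R$ consist of $S$ and all vertices joined to $S$ by a chain of links. A C-component of $D$ is active if its scope meets $R$.*

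**Lemma 2** *A pair is separating if and only if no chain of links joins $X$ to $Y$. It is identifiable if and only if each active C-component is identified by some member of $\mathcal A$.*

*Proof:* The first claim is Theorem 1. For the second, let $C$ be the union of the active C-components. Then $R\subseteq C$, and every free vertex in $sc(C)$ lies in $R$.

Let $z\in Z$. Removing the directed edges out of $z$ changes neither $D$ nor its C-components. Its only effect on scopes is that $z$ now lies in the scope of its own C-component alone. By Theorem 1, $z$ is then d-connected to $S$ given $Z\setminus z$ exactly when that C-component is active. Hence $Z'=Z\setminus C$ in Theorem 2(b).

By Theorem 2(a), it remains to show that $C$ is the set of ancestors of $S\cup(Z\cap C)$ in $G_{V\setminus(W\cup Z')}$. A parent of $C$ outside $W$ lies in $D$. It is either free, and so in $C$, or in $Z\subseteq C\cup Z'$. Thus all those ancestors lie in $C$. Conversely, any $v\in C\setminus(S\cup Z)$ lies in $R$ and has a child in $D$. The C-component of this child is active, so the child lies in $C$. Repeating this step gives a directed path inside $C$ from $v$ to $S\cup(Z\cap C)$. □

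For pairs with ancestral sets $D_1,D_2$, write $(Z_1,W_1)\preceq(Z_2,W_2)$ if $D_1\subseteq D_2$ and $D_1\setminus Z_1\subseteq D_2\setminus Z_2$.

**Lemma 3** *Let $(Z_1,W_1)\preceq(Z_2,W_2)$. Each active C-component of the first pair lies in an active C-component of the second. If the second pair is separating, so is the first.*

*Proof:* Each C-component of $D_1$ lies in one of $D_2$, and free vertices stay free. So every link of the first pair is a link of the second. Both claims follow, the latter by Lemma 2. □

## D\*-separation Among Sets

Lemma 3 suggests that we look for a pair that is as small as possible in the order $\preceq$. The obstacle is that a smaller pair need not be identifiable. We therefore begin by intervening wherever we may, and withdraw interventions only as identifiability demands.

Let $U_0=S\cup\{v\notin S:\mathsf{do}\notin L(v)\}$. Call $U\supseteq U_0$ *feasible* if it has no vertex whose only role is $\mathsf{do}$. For feasible $U$ define
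$$I(U)=\{v\in U\setminus S:\mathsf{skip}\notin L(v)\},\qquad D(U)=An(S\cup I(U))_{G_U},$$
$$Z(U)=\{v\in D(U)\setminus S:\mathsf{see}\in L(v)\},\qquad \pi(U)=(Z(U),V\setminus U).$$

**Lemma 4** *For feasible $U$, the pair $\pi(U)$ is permitted and has ancestral set $D(U)$. If $(Z,W)$ is permitted and $U_0\subseteq U\subseteq V\setminus W$, then $U$ is feasible and $\pi(U)\preceq(Z,W)$.*

*Proof:* By feasibility, every member of $I(U)$ has the role $\mathsf{see}$. So $I(U)\subseteq Z(U)\subseteq D(U)$, which gives the first claim.

For the second, a vertex whose only role is $\mathsf{do}$ lies in $W$, so $U$ is feasible. A member of $I(U)$ is outside $W$ and cannot be skipped, so it lies in $Z$. Hence $D(U)$ is contained in the ancestral set of $(Z,W)$. A member of $D(U)\setminus Z(U)$ lies in $S$ or lacks the role $\mathsf{see}$, so it is outside $Z$. □

> function **Find-Witness**$(G,X,Y,L,\mathcal A)$
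>
> INPUT: a diagram $G$, sets $X,Y$, role lists $L$, and a family $\mathcal A$.
>
> OUTPUT: a witness, or FAIL.
>
> 1. Let $U=U_0$.
> 2. While $\pi(U)$ has an active C-component that no member of $\mathcal A$ identifies:
>    - Let $K$ be the first such component, in some fixed order.
>    - Choose $A\in\mathcal A$ with $K\subseteq A$. If there is none, FAIL.
>    - Replace $U$ by $U\cup h_A(K)$. If $U$ is not feasible, FAIL.
> 3. If $\pi(U)$ is separating, return it. Otherwise FAIL.

Figure 1: The search for a witness. A *run* is determined by the choices of $A$.

For combinable experiments, the members of $\mathcal A$ containing $K$, if there are any, include a least one. The *least run* always chooses it.

**Theorem 3** *Let the diagram, the sets $X,Y$, the roles and the experiments be arbitrary.*

*(a) Each run of **Find-Witness** takes polynomial time, and any pair it returns is a witness. The sets $X,Y$ are d\*-separable if and only if some run returns a pair.*

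*(b) If the experiments are combinable, then $X,Y$ are d\*-separable if and only if the least run returns a pair. Moreover, for every permitted identifiable pair $(Z,W)$, the least run reaches line 3 with $U\subseteq V\setminus W$.*

*(c) If roles are unrestricted, then $r^k$ runs suffice to decide d\*-separability, for any experiments.*

*Proof:* Each pass through line 2 enlarges $U$. Indeed, if $h_A(K)\subseteq U$, then by Lemma 1(c) it is a connected subset of $D(U)$ containing $K$. It then equals $K$, whereas $A$ does not identify $K$. So there are at most $n$ passes, each polynomial by Lemma 1(a). A returned pair is a witness by Lemmas 2 and 4.

Now fix a permitted identifiable pair $(Z,W)$. We show that suitable choices preserve the inclusion $U\subseteq V\setminus W$, which holds for $U_0$. Suppose it holds at the start of a pass. By Lemmas 3 and 4, $K$ lies in an active C-component $K'$ of $(Z,W)$. By Lemma 2, some $A'\in\mathcal A$ identifies $K'$. For any $A\in\mathcal A$ with $K\subseteq A\subseteq A'$, Lemma 1(b) gives
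$$h_A(K)\subseteq h_{A'}(K')=K'\subseteq V\setminus W. \tag{1}$$
Such a choice preserves the inclusion, and hence feasibility. The choice $A=A'$ is always available. So some run reaches line 3 with $U\subseteq V\setminus W$, and then $\pi(U)\preceq(Z,W)$. If $(Z,W)$ is a witness, $\pi(U)$ is separating by Lemma 3. This proves (a).

The least choice satisfies $K\subseteq A\subseteq A'$ whatever $(Z,W)$ is. This proves (b).

With unrestricted roles, $U$ starts as $S$ and stays anchored at $S$. Hence $D(U)=U$, and each C-component of $U$ meets $S$. For each map $\alpha:S\to\mathcal A$, try the run that chooses $\alpha(s)$ for the first $s\in K\cap S$, abandoning it if $K\not\subseteq\alpha(s)$. Given a witness, let $\alpha(s)$ identify its active C-component containing $s$. Then (1) applies at every pass of this run, which proves (c). □

Call a set *crossing* if its scope meets both $X$ and $Y$. With unrestricted roles, $\pi(U)=(U\setminus S,V\setminus U)$, and this pair is separating exactly when no C-component of $U$ is crossing.

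If also $\mathcal A=\{V\}$, we recover Theorem 11 of [Shpitser & Pearl, 2008], which tests the same condition on a set $T_p$ built by merging MACSs. The C-components of $T_p$ are hulls, so the final $U$ lies in $T_p$ by Lemma 1(d) and Theorem 3(b). Conversely, induction on the merges and Lemma 1(b) place each MACS inside a C-component of $U$. So $U=T_p$.

The least run only ever needs the least member of $\mathcal A$ containing $K$, since this member identifies $K$ if any does. For instance, if all $2^{|M|}$ experiments on a set $M$ are available, that member is $K\cup(V\setminus M)$, and the time is polynomial in $n$ alone.

Role lists also let us enumerate witnesses, by the backtracking method used for ordinary separators in [van der Zander, Liśkiewicz, & Textor, 2019].

**Corollary 1** *For combinable experiments, all witnesses for $X,Y$ can be listed with polynomial delay.*

*Proof:* Fix the role of one variable at a time. Enter a branch only if the least run finds a witness for the narrowed lists. Every branch entered leads to a witness, so $O(n)$ runs occur between outputs. □

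## The Limits of Efficient D\*-separation

We now show that combinability cannot be weakened. A *pattern* is a nonempty family $\mathcal F$ of subsets of a finite set of *types*. In an instance of the pattern, each variable has at most one type. For each $F\in\mathcal F$ there is an experiment that manipulates the variables whose type lies in $F$. For example, $\{\emptyset,\{1\},\{2\}\}$ describes observational data together with two experiments on disjoint targets.

**Theorem 4** *Fix a pattern $\mathcal F$. If $\mathcal F$ is closed under union, d\*-separability for its instances is decidable in polynomial time, with arbitrary roles. Otherwise it is NP-complete, even with unrestricted roles.*

*Proof outline:* The first claim and membership in NP follow from Theorem 3. Two members of $\mathcal F$ whose union is missing yield a switch, in which identifiability forces one of two vertices into an active C-component. Switches encode the variables of a 3-CNF formula, and pairs of switches encode its clauses. Inconsistent choices put members of $X$ and $Y$ in one C-component. □

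The exponent in Theorem 3(c) is also of the right order.

**Theorem 5** *Under the Exponential Time Hypothesis, no algorithm decides d\*-separability with unrestricted roles in time $f(k)(n+r)^{o(k)}$, for any computable $f$.*

*Proof:* Under this hypothesis, a $t$-clique in a graph $\Gamma$ on $r$ vertices cannot be detected in time $f(t)r^{o(t)}$ [Chen et al., 2006]. Let $X=\{x_1,\dots,x_t\}$ and $Y=\{y_1,\dots,y_t\}$. For $s\in S$ and each vertex $u$ of $\Gamma$, add a variable $(s,u)$ with $(s,u)\to s$ and $(s,u)\leftrightarrow s$. Add $(x_i,u)\leftrightarrow(y_j,u')$ if $i=j$ and $u\ne u'$, or if $i\neq j$ and $uu'$ is not an edge of $\Gamma$. Let $\mathcal A$ consist of the sets $A_u=S\cup(S\times\{u\})$.

Given a witness, let $A_{u(s)}$ identify the active C-component containing $s$. That component contains $(s,u(s))$, since adding this vertex gives an anchored set. No C-component meets both $X$ and $Y$. So $u(x_i)=u(y_i)$ for all $i$, and these $t$ vertices form a clique.

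Conversely, given a clique $u_1,\dots,u_t$, let $U$ consist of $S$ and all $(x_i,u_i)$ and $(y_i,u_i)$. Its C-components have the form $\{s,(s,u_i)\}$. Each is identified by $A_{u_i}$ and none is crossing, so $(U\setminus S,V\setminus U)$ is a witness. □

Example 3 shows the same conflict on a small scale. In a witness, the C-component of $y_1$ must avoid $c$, a child of $x$. So it must be identified by the experiment $do(b,c)$, and then it contains $a$ but not $b$. By symmetry the C-component of $y_2$ contains $b$. Since $a\leftrightarrow b$, the two components coincide, which is a contradiction.

## Testing Separation Among Sets

Example 2 shows that a witness need not yield a test. A test of the separation of $X$ from $Y$ should at least reject data in which these sets depend on each other and nothing else bears on them. We make this precise, adapting the viewpoint of [Evans, 2021]. In this section roles are unrestricted. We let $\mathcal A_S=\{A\in\mathcal A:S\subseteq A\}$ and assume that it is nonempty.

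**Definition 4 (testable separation)** *A model isolates $S$ if there is a single distribution $p(S)$ such that, for each $A\in\mathcal A_S$, $Q[A]$ is $p(S)$ times a function of $V\setminus S$. The sets $X,Y$ are testably separated if they are independent under $p$ in every model that isolates $S$.*

For observational data, isolation just says that $S$ is independent of $V\setminus S$. If $X,Y$ are testably separated, then data in which they are isolated but dependent refute the diagram. If they are not, some such data come from a model of the diagram, and so satisfy every equality and inequality that it entails.

Fix a topological order of $V$. Write $B_{\le s}$ for the members of $B$ that come no later than $s$.

> function **Find-Support**$(G,S,s,\mathcal A)$
>
> INPUT: a diagram $G$, a set $S$, a member $s\in S$, and a family $\mathcal A$.
>
> OUTPUT: a set $H_s\subseteq S$ containing $s$.
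>
> 1. Let $H=S_{\le s}$.
> 2. For each $A\in\mathcal A_S$, let $K_A$ be the C-component of $h_{A_{\le s}}(H)$ containing $s$.
> 3. If $H\not\subseteq sc(K_A)$ for some $A$, replace $H$ by $H\cap sc(K_A)$ and go to line 2.
> 4. Return $H$.

Figure 2: Finding the variables on which $s$ can depend when $S$ is isolated.

The set $H$ shrinks at most $k$ times, so the algorithm takes time polynomial in $n$ and $r$.

To show that it is complete, we need models that produce the same dependence in several experiments, each through a different part of the diagram. The next lemma provides them. Its case $t=1$ is a noisy form of the parity constructions in [Shpitser & Pearl, 2006b] and [Evans, 2021], and related perturbations of the uniform distribution appear in [Evans, 2018]. For variables with values $\pm1$, write $\chi_H=\prod_{v\in H}v$.

**Lemma 5** *Let $K_1,\dots,K_t$ be connected sets with a common vertex. Suppose that, for each $j$, the set $H$ contains the sinks of $K_j$ and lies in $sc(K_j)$. Let $\theta_1,\dots,\theta_t$ be reals with $\sum_j|\theta_j|^{1/n}<1$. Then $G$ has a model with $\pm1$-valued variables in which, for every $B\subseteq V$,*
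$$Q[B]=2^{-|B|}\Big(1+\chi_H\sum_{j:\,K_j\subseteq B}\theta_j\Big).$$

*Proof:* For each $j$, fix a bidirected spanning tree of $K_j$, and give each of its arcs a uniform random sign. All these signs are independent. The hidden variable of an arc is the list of its signs.

Each vertex of the symmetric difference $H\triangle K_j$ has a child in $K_j$. Assign it to one such child. For $v\in K_j$, let $g_{j,v}$ be the product of the signs of tree $j$ at $v$ and of the parents assigned to $v$ for index $j$. Choose numbers $c_{j,v}$ of absolute value $|\theta_j|^{1/|K_j|}$ with $\prod_{v\in K_j}c_{j,v}=\theta_j$. Put
$$P(v\mid Pa(v),u_v)=\tfrac12\Big(1+v\sum_{j:\,v\in K_j}c_{j,v}\,g_{j,v}\Big).$$
These mechanisms are positive, because $|c_{j,v}|\le|\theta_j|^{1/n}$.

Expand the product that defines $Q[B]$. A term selects at most one index $j$ for each $v\in B$. Let $B_j$ be the set of vertices that select $j$. The term has mean zero unless every arc of tree $j$ has both ends or neither in $B_j$, that is, unless each $B_j$ is $\emptyset$ or $K_j$. The sets $B_j$ are disjoint and the sets $K_j$ share a vertex, so at most one $B_j$ is nonempty. The term with $B_j=K_j$ occurs exactly when $K_j\subseteq B$. Apart from the factor $2^{-|B|}$, it equals $\theta_j\chi_{K_j}\chi_{H\triangle K_j}=\theta_j\chi_H$. □

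**Theorem 6** *For any experiments, $X$ and $Y$ are testably separated if and only if no set $H_s$, $s\in S$, meets both. In particular, testable separation is decidable in polynomial time.*

*Proof outline:* In a model that isolates $S$, the conditional distribution of $s$ given its predecessors is the same in every experiment of $\mathcal A_S$. It survives the deletions that compute a hull, so it depends only on $H_s$. Conversely, at termination each $K_A$ can carry the parity of $H_s$. Inclusion–exclusion in Lemma 5 gives this parity the same bias in all those experiments. □

For combinable experiments a single hull suffices, and the dependence in the counterexamples can be almost perfect. Say that a distribution *$\theta$-couples* $X$ and $Y$ if it equals $2^{-k}(1+\theta\chi_H)$ for some $H\subseteq S$ meeting both. Then $\chi_{H\cap X}$ and $\chi_{H\cap Y}$ are fair signs with correlation $\theta$.

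**Theorem 7** *Let the experiments be combinable. Let $A_0$ be the least member of $\mathcal A_S$, let $T=h_{A_0}(S)$, and let $0<\theta<1$.*

*(a) If no C-component of $T$ is crossing, then $X,Y$ are testably separated, and $(T\setminus S,V\setminus T)$ is a witness.*

*(b) Otherwise, some model isolates $S$ with a distribution $p$ that $\theta$-couples $X$ and $Y$.*

*(c) If $X,Y$ are not d\*-separable, there is one model in which $P(S\mid Z,do(W))$ $\theta$-couples them for every identifiable pair $(Z,W)$ and all values of $Z$ and $W$.*

*Proof:* The pair $(T\setminus S,V\setminus T)$ is always identifiable, by Lemmas 1(d) and 2. In case (a) it is also separating. By Lemma 1(b), each set $K_{A_0}$ computed by **Find-Support** lies in a C-component of $T$. So no $H_s$ meets both $X$ and $Y$, and Theorem 6 applies.

For (b), let $K$ be a crossing C-component of $T$, and put $H=S\cap sc(K)$. The sinks of $K$ lie in $H$, since $T$ is anchored at $S$. Apply Lemma 5 with $t=1$. Every $A\in\mathcal A_S$ contains $K$, so $Q[A]=2^{-|A|}(1+\theta\chi_H)$.

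For (c), an identifiable pair exists, so the least run reaches line 3. Its final set $U$ is anchored at $S$ and has a crossing C-component $K$. Build the model from this $K$ as in (b). By Theorem 3(b), every identifiable pair has $K\subseteq V\setminus W$. Hence $Q[V\setminus W]$ is proportional to $1+\theta\chi_H$. Summing over or conditioning on variables outside $S$ preserves this form. □

Theorem 7 sharpens the theorem of Shpitser and Pearl in its original setting as well. It divides the d\*-separable sets into those that are testably separated and those, as in Example 2, that are not. For two single variables and observational data, a crossing C-component of $T$ amounts to dense connection, so (a) and (b) give the criterion of [Evans, 2021] for positive models. Without combinability, neither kind of separation implies the other, as Examples 2 and 3 show.

## Conclusions

We gave a complete criterion for d\*-separation of sets under arbitrary experiments and arbitrary restrictions on roles. The search is polynomial for patterns of experiments closed under union, and NP-complete for all others. Testable separation is polynomial for every family of experiments, and it captures separations that appear only when several distributions are used together.

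Our results assume that every experiment records all observable variables. Extending them to experiments that record different subsets of the variables is left open.

## References

Akbari, S.; Etesami, J.; and Kiyavash, N. 2022. Experimental design for causal effect identification. arXiv:2205.02232.

Bareinboim, E., and Pearl, J. 2012. Causal inference by surrogate experiments: z-identifiability. In *UAI*.

Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R. J. 2021. Dependency in DAG models with hidden variables. In *UAI*. arXiv:2106.07523.

Huang, Y., and Valtorta, M. 2006. Pearl's calculus of intervention is complete. In *UAI*.

Kivva, Y.; Etesami, J.; and Kiyavash, N. 2023. On identifiability of conditional causal effects. In *UAI*. arXiv:2306.11755.

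Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. 2022. Revisiting the general identifiability problem. In *UAI*.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2019. General identifiability with arbitrary surrogate experiments. In *UAI*.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *UAI*.

Richardson, T. S. 2003. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.

Richardson, T. S.; Evans, R. J.; Robins, J. M.; and Shpitser, I. 2023. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.

Shpitser, I.; Evans, R. J.; and Richardson, T. S. 2018. Acyclic linear SEMs obey the nested Markov property. In *UAI*.

Shpitser, I., and Pearl, J. 2006a. Identification of conditional interventional distributions. In *UAI*.

Shpitser, I., and Pearl, J. 2006b. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*.

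Shpitser, I., and Pearl, J. 2008. Dormant independence. Technical Report R-340-L, UCLA. Shorter version in *AAAI*.

Shpitser, I.; Richardson, T. S.; and Robins, J. M. 2009. Testing edges by truncations. In *IJCAI*.

Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. In *UAI*.

van der Zander, B.; Liśkiewicz, M.; and Textor, J. 2019. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270.

Verma, T. S., and Pearl, J. 1990. Equivalence and synthesis of causal models. Technical Report R-150, UCLA.

## Appendix

**Theorem 4** *Fix a pattern $\mathcal F$. If $\mathcal F$ is closed under union, d\*-separability for its instances is decidable in polynomial time, with arbitrary roles. Otherwise it is NP-complete, even with unrestricted roles.*

*Proof:* A pattern closed under union has combinable experiments, so Theorem 3(b) applies. Membership in NP follows from Theorem 3(a). For hardness, fix $F_1,F_2\in\mathcal F$ with $J=F_1\cup F_2\notin\mathcal F$. Neither of $F_1,F_2$ contains the other. We reduce from 3-SAT.

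*The construction.* A *switch* has the following vertices.

- An untyped *center* $c$.
- For each type $\tau\notin J$, a *guard* of type $\tau$, joined to $c$ by a bidirected arc.
- Two untyped *ports* $p_1,p_2$, with $p_i\to c$.
- For $i=1,2$ and each $\tau\in F_i$, a vertex $a_{i,\tau}$ of type $\tau$, with $a_{i,\tau}\to p_i$ and $p_i\leftrightarrow a_{i,\tau}\leftrightarrow c$.

Each Boolean variable gets a switch, with center and guards in $Y$. Its two ports stand for the two truth values.

Each clause gets two switches, with centers $c,c'$ and ports $p_1,p_2$ and $p_1',p_2'$. Their centers and guards are in $X$. Add the arc $p_2\leftrightarrow p_2'$, and an untyped vertex $g$ with $g\to c$ and $g\leftrightarrow c'$. The vertices $p_1,p_1',g$ stand for the three literals of the clause. Join each of them by a bidirected arc to the port of the truth value that makes its literal false.

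*A witness gives a satisfying assignment.* Fix a witness. Let $K$ be the active C-component containing some center, and let the experiment for $F\in\mathcal F$ identify it. The guards of that center lie in $K$, so $F\subseteq J$. Since $F\neq J$, some $\tau\in F_i$ is missing from $F$. The set $K\cup\{p_i,a_{i,\tau}\}$ is anchored at $K$ and untouched by the experiment, so it equals $K$. Thus each center shares its C-component with one of its ports. Give each Boolean variable the value of such a port.

Consider a clause. We claim that one of $p_1,p_1',g$ shares a C-component with $c$ or $c'$. If neither $p_1$ nor $p_1'$ does, then $p_2$ lies with $c$ and $p_2'$ lies with $c'$. The arc $p_2\leftrightarrow p_2'$ then puts $c$ and $c'$ in one active C-component $K$. The set $K\cup\{g\}$ is anchored at $K$, and $g$ is never manipulated, so $g\in K$. This proves the claim.

The literal of this vertex is true. Otherwise its arc to the chosen port would put members of $X$ and $Y$ in one C-component, contrary to Lemma 2.

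*A satisfying assignment gives a witness.* In a switch, let $B_i$ consist of the center, the guards, $p_i$, and the vertices $a_{i,\tau}$ with $\tau\in F_i\setminus F_{3-i}$. This set is connected, since $F_i\setminus F_{3-i}\ne\emptyset$. The experiment for $F_{3-i}$ leaves exactly $B_i\cup\{p_{3-i}\}$ unmanipulated in the switch.

Form a set $U$ as follows. For each Boolean variable, take the set $B_i$ whose port is its value. For each clause, select a true literal. According as it is $p_1$, $p_1'$ or $g$, take
$$B_1\cup B_2',\qquad B_2\cup B_1',\qquad\text{or}\qquad B_2\cup B_2'\cup\{g\}.$$
The only literal vertices in $U$ are the selected ones, so no arc inside $U$ joins a clause to a Boolean variable. Hence each C-component $K$ of $U$ is a single set $B_i$ or a set $B_2\cup B_2'\cup\{g\}$. In the latter case put $i=2$.

The experiment for $F_{3-i}$ does not touch $K$. The ancestors of $K$ outside $K$ that it leaves unmanipulated are the unused ports of the switches of $K$, and possibly $g$. An unused port has no bidirected arc to $K$. If $g$ is such an ancestor, then $c\in K$ and $c'\notin K$, so $g$ has no such arc either. By Lemma 1(c), the experiment identifies $K$.

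Members of $S$ have no children, and no C-component of $U$ meets both $X$ and $Y$. So none is crossing, and $(U\setminus S,V\setminus U)$ is a witness by Lemma 2. □

**Theorem 6** *For any experiments, $X$ and $Y$ are testably separated if and only if no set $H_s$, $s\in S$, meets both. In particular, testable separation is decidable in polynomial time.*

*Proof:* Fix a model that isolates $S$, and fix $s\in S$. Let $p_s$ be the conditional distribution, under $p$, of $s$ given the earlier members of $S$. We show that $p_s$ depends only on the variables in $H_s$.

For $s\in B\subseteq V_{\le s}$, put $q_B=Q[B]/Q[B\setminus s]$. If $K$ is the C-component of $B$ containing $s$, then (Q1) gives
$$q_B=q_K,\quad\text{and this function depends only on } sc(K). \tag{2}$$
Let $A\in\mathcal A_S$. By (Q2), $Q[A_{\le s}]$ and $Q[A_{\le s}\setminus s]$ are obtained from $Q[A]$ by summing out variables in reverse topological order. Since the model isolates $S$, the factor involving $V\setminus S$ cancels in their ratio, and $q_{A_{\le s}}=p_s$.

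Suppose that $p_s$ depends only on the current set $H$, as it does at the start. Compute $h_{A_{\le s}}(H)$ by the deletions of Lemma 1(a). We claim that $q_B=p_s$ for each set $B$ met along the way.

Assume this for $B$. Let $K$ be the C-component of $B$ containing $s$, and let $v\notin H$ be deleted next. If $v\notin K$, the claim persists by (2). If $v\in K$, then $v$ is a sink of both $K$ and $K\setminus s$. Since $p_s$ does not depend on $v$, (Q2) gives
$$Q[K\setminus v]=\sum_v p_s\,Q[K\setminus s]=p_s\,Q[K\setminus\{s,v\}].$$
So $q_{K\setminus v}=p_s$. The C-component of $s$ is the same in $K\setminus v$ and in $B\setminus v$, so $q_{B\setminus v}=p_s$ by (2). This proves the claim.

At the end of the deletions, (2) shows that $p_s$ depends only on $sc(K_A)$. It is defined on a full product of domains and also depends only on $H$. Hence it depends only on $H\cap sc(K_A)$. By induction over the passes of the algorithm, $p_s$ depends only on $H_s$.

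If no $H_s$ meets both $X$ and $Y$, then $p=\prod_s p_s$ is a function of $X$ times a function of $Y$. So the two sets are testably separated.

Conversely, suppose $H=H_s$ meets both, and take the sets $K_A$ from the last pass. Each is a connected subset of $A$ containing $s$. Its sinks lie in $H$, because the hull is anchored at $H$. Its scope contains $H$, because the algorithm stopped.

For each nonempty $\mathcal J\subseteq\mathcal A_S$, let $K_{\mathcal J}=\bigcup_{A\in\mathcal J}K_A$. This set too is connected, contains $s$, has its sinks in $H$, and has $H$ in its scope. Apply Lemma 5 to these unions, with $\theta_{\mathcal J}=(-1)^{|\mathcal J|+1}\theta$ and $\theta>0$ small enough. If a set $B$ contains $K_A$ for exactly $\ell\ge1$ members $A$ of $\mathcal A_S$, then
$$\sum_{\mathcal J:\,K_{\mathcal J}\subseteq B}\theta_{\mathcal J}=\theta\sum_{i=1}^{\ell}(-1)^{i+1}\binom{\ell}{i}=\theta.$$
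Each $A\in\mathcal A_S$ contains $K_A$, so $Q[A]=2^{-|A|}(1+\theta\chi_H)$ for all of them. The model therefore isolates $S$, with $p=2^{-k}(1+\theta\chi_H)$. Under $p$, the signs $\chi_{H\cap X}$ and $\chi_{H\cap Y}$ have correlation $\theta$. So $X$ and $Y$ are not testably separated. □
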